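# Block-missing data in linear systems: Unbiased stochastic gradient descent is optimal for every missingness law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When blocks of a linear system are missing, one can delete rows, impute values, or add a correction term that keeps stochastic gradient descent (SGD) unbiased. We prove that the third approach, with the right correction, is optimal among all algorithms in the worst case over matrices of a given condition number. This holds up to absolute constants for every known, data-independent missingness law, at every noise level and accuracy, and in a neighborhood of every solution. A single method attains all of these local bounds, losing at most a logarithmic factor. For the tuple model of Huynh, Ma, and Strand, we find the optimal number of rows in closed form, which determines the trade-off between noise and missing data. We also show that consistent systems have a continuum of optimal convergence rates, from the usual sublinear rate to linear convergence, even when no complete row is seen.

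## I. Introduction

Large linear systems assembled from measurements usually have gaps, and a failing sensor removes many adjacent entries at once. Deleting the affected rows may leave nothing to solve. Imputing them requires a model of the matrix.

Ma and Needell [2] avoided both by correcting the SGD update so that it remains unbiased. Huynh, Ma, and Strand [1] extended this to rows made of $K=n/\ell$ tuples of length $\ell$, each present with probability $p$. For a consistent system with unit rows, strong convexity constant $\mu$, and solution of norm at most $R$, their analysis gives error $\varepsilon$ after about $R^2/(p^3\mu^2\varepsilon^2)$ rows. They observe that the structure of the gaps can be exploited, and they leave open the trade-off between noise and missing data.

Their correction treats all tuples alike, which can be wasteful. Suppose that a glucose level depends mostly on the latest sensor readings. A row lacking only old readings is then an almost exact equation, while a row lacking the latest one is very noisy. One would like to know the best way to use such rows, and whether it is a form of SGD at all.

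We answer both questions for an arbitrary distribution of missing blocks. Theorem III.1 shows that the smallest variance of an unbiased correction determines the number of rows needed by *any* algorithm, whatever its time or memory. In the model of [1], with noise level $\sigma$, the worst-case number is

$$
\min\left\{\frac1{p\mu}+\frac{p\sigma^2+(1-p)^2R^2}{p^2\mu^2\varepsilon^2},\ \ \frac1{p^K}\left(\frac1\mu+\frac{\sigma^2}{\mu^2\varepsilon^2}\right)\right\}. \tag{1}
$$

This is sharp up to absolute constants and a logarithm on the two terms that do not involve $\varepsilon$. Particular solutions admit much faster rates, which we obtain in Section IV.

## II. Background

We first fix the class of systems and review the closest earlier work. The letter $C$ denotes positive absolute constants that may change from line to line.

### A. Stochastic Gradient Descent

Rows $(a,y)\in\mathbb R^n\times\mathbb R$ are drawn independently from an unknown distribution. This covers both streams and uniform row selection from a finite system. Let $x_\star$ minimize $F(x)=\frac12\mathbb E(\langle a,x\rangle-y)^2$, and put $\Sigma=\mathbb E[aa^T]$. Then $\nabla F(x)=\Sigma(x-x_\star)$.

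Let $\mathcal P(\mu,\sigma)$ be the class of systems satisfying

$$
\mathbb E[\|a\|^2aa^T]\preceq\Sigma,\qquad \Sigma\succeq\mu I,\qquad \mathbb E[\|a\|^2(\langle a,x_\star\rangle-y)^2]\le\sigma^2. \tag{2}
$$

Consistent systems have $\sigma=0$. The first condition is a standard normalization [12], and it holds when $\|a\|\le1$. It also holds for Gaussian rows, centered or not, with $\mathbb E\|a\|^2\le1/3$. This follows from Cauchy–Schwarz and the Gaussian bound $\mathbb EX^4\le3(\mathbb EX^2)^2$.

Taking traces gives $(\mathbb E\|a\|^2)^2\le\mathbb E\|a\|^4\le\mathbb E\|a\|^2$. Hence

$$
\mathbb E\|a\|^4\le1,\qquad \Sigma\preceq I,\qquad \mu\le1/n. \tag{3}
$$

For a matrix with unit rows, $1/\mu$ can be taken to be the squared scaled condition number that governs the randomized Kaczmarz method [13].

### B. SGD for Missing Data

The methods of [1], [2] divide each observed product of entries by the probability of observing it, as Loh and Wainwright [3] did for sparse regression. Sportisse et al. [4] combine this correction with averaging. Their missing-data term is of first order in $1-p$, whereas that of (1) is of second order. Genans and Scornet [5] reduce the bias for other losses.

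On the question of optimality, Risebrow and Berrett [6] prove matching minimax bounds for regression, using imputation and reweighting. They either treat the number of missingness patterns as a constant or assume balanced observation counts. Our result makes neither restriction and is local in the solution.

Optimizing over unbiased estimating equations goes back to Robins, Rotnitzky, and Zhao [7]; see also [8]. The resulting efficiency bounds are asymptotic. For a consistent system in the tuple model they are zero, because complete rows eventually solve the system. They therefore do not describe the first $p^{-K}$ rows.

Our lower bound uses the duality between linear estimators and two-point tests [9], [10], which was applied to erased data in [11], together with Assouad's method [16]. The main additional step is to turn the dual solution into systems that may be exactly consistent. Growing batch sizes are a standard device [14].

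## III. Main method

Partition the columns into $K$ tuples of arbitrary lengths, and write $x^{(k)}$ for the $k$th tuple of $x$. The *profile* of $x$ is $s(x)=(\|x^{(1)}\|,\dots,\|x^{(K)}\|)$. Note that $\|s(x)-s(x')\|\le\|x-x'\|$.

**Definition III.1 (block missingness).** Each sampled row comes with an independent set $S\subseteq\{1,\dots,K\}$ drawn from a known *missingness law*. We observe $S$, $y$, and $a^{(k)}$ for $k\in S$. We require only that $\pi_{jk}=\mathbb P(j,k\in S)>0$ for all $j,k$. In the *$\ell$-tuple model* of [1], the tuples have length $\ell$ and belong to $S$ independently with probability $p\in(0,1)$.

**Definition III.2 (correction).** A *correction for tuple $j$* consists of real functions $c_0(S),\dots,c_K(S)$, each of mean one. All of them vanish when $j\notin S$, and for $k\ge1$ the function $c_k$ vanishes when $k\notin S$. Put $b_k=c_k-c_0$. The *cost* at profile $s$ and level $\rho>0$ is

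$$
\rho^2\,\mathbb Ec_0^2+\max_{\|\alpha\|\le1}\mathbb E\Big(\sum_{k=1}^K b_ks_k\alpha_k\Big)^2. \tag{4}
$$

Let $V_j(s,\rho)$ be the minimum cost, and let $V=\max_jV_j$.

Minimizing (4) is a semidefinite program whose size is polynomial in $K$ and the number of patterns. Explicit corrections for the tuple model appear in Section III-B.

Given a correction $c^j$ for each $j$, define an update $g(x)$ by

$$
g^{(j)}(x)=a^{(j)}\Big(\sum_{k=1}^Kc^j_k(S)\langle a^{(k)},x^{(k)}\rangle-c^j_0(S)\,y\Big). \tag{5}
$$

It uses only observed entries. Since the weights have mean one and are independent of the row, $\mathbb E[g(x)]=\nabla F(x)$.

### A. Main Result

Put $\rho_\varepsilon^2=\sigma^2+\mu\varepsilon^2$, and define

$$
N(s,\varepsilon)=\frac1{\mu^2\varepsilon^2}\,\sup\{V(s',\rho_\varepsilon):\ s'\ge0,\ \|s'-s\|\le\varepsilon\}.
$$

Our method takes as input $\mu$, $\sigma$, a target $\varepsilon<R$, and a point $x_0$ with $\|x_0-x_\star\|\le R$. Set $\varepsilon_t^2=R^2(1-\mu/3)^t$. For $t=0,1,\dots$, while $\varepsilon_t>\varepsilon$:

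1. Choose corrections of minimum cost at $(s(x_t),\rho_{\varepsilon_t})$.
2. Read $B_t=\lceil 8V(s(x_t),\rho_{\varepsilon_t})/(\mu\varepsilon_t^2)\rceil$ new rows, and let $\bar g_t$ be the average of their updates (5) at $x_t$.
3. Set $x_{t+1}=x_t-\bar g_t$.

The output $\hat x$ is the last iterate. We say that an algorithm *has accuracy $\varepsilon$* on a system if $\mathbb E\|\hat x-x_\star\|^2\le\varepsilon^2$.

**Theorem III.1.** *Fix any missingness law.*

*(a) On every system in $\mathcal P(\mu,\sigma)$ with $\|x_0-x_\star\|\le R$, the method has accuracy $\varepsilon$. With $\Lambda=\lceil\log_2(R/\varepsilon)\rceil$, its expected number of rows is at most*

$$
108\sum_{i=0}^{\Lambda-1}N(s(x_\star),2^i\varepsilon)\le108\,\Lambda\,N(s(x_\star),\varepsilon).
$$

*(b) Let $\mu\le1/(288K)$. For every profile $s$ and every $\varepsilon>0$, there are tuple lengths such that the following holds for every $x_0$ of profile $s$. Any algorithm with accuracy $\varepsilon$ on all systems in $\mathcal P(\mu,\sigma)$ with $\|x_\star-x_0\|\le13\varepsilon$ reads at least $N(s,\varepsilon)/C$ rows in expectation on one of them.*

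*(c) For any prescribed tuple lengths with $n\ge2K$ and $1/288\le n\mu\le1/144$, the conclusion of (b) holds with $\min_jV_j(s,\rho_\varepsilon)/(\mu^2\varepsilon^2)$ in place of $N(s,\varepsilon)$.*

By (3) we always have $\mu\le1/K$, so the condition in (b) restricts $\mu$ only by a constant factor. The next lemma gives $N(s(x_\star),\varepsilon)\le14^2N(s,\varepsilon)$ on the neighborhood in (b). Thus (a), with $R=13\varepsilon$, matches (b) up to an absolute constant.

**Lemma III.1.** *If $\kappa\ge1$, $\|s'-s\|\le\kappa\varepsilon$, and $\rho\le\kappa\rho_\varepsilon$, then $V(s',\rho)\le\kappa^2\mu^2\varepsilon^2N(s,\varepsilon)$. In particular, $N(s,\varepsilon)$ is nonincreasing in $\varepsilon$.*

*Proof.* By (4), $V$ has three properties: it is nondecreasing in $\rho$ and in each $s_k$, it is homogeneous of degree two in $(s,\rho)$, and $V\ge\rho^2$.

Put $s''_k=s_k+|s'_k-s_k|/\kappa$. Then $\|s''-s\|\le\varepsilon$ and $s'\le\kappa s''$, so $V(s',\rho)\le\kappa^2V(s'',\rho_\varepsilon)$. The last claim follows because $\rho_{\kappa\varepsilon}\le\kappa\rho_\varepsilon$. ∎

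*Proof of Theorem III.1(a).* Fix $x$ and $\rho\ge\sigma$. Write $s=s(x)$, $e=x-x_\star$, and $r=\langle a,x\rangle-y$. We have $\langle a^{(k)},x^{(k)}\rangle=s_k\alpha_k$ for some $\alpha$ with $\|\alpha\|\le\|a\|$.

The parenthesis in (5) equals $c_0^jr+\sum_kb_k^js_k\alpha_k$. For corrections of minimum cost, the Minkowski and Cauchy–Schwarz inequalities bound its mean square over $S$ by $V(s,\rho)(r^2/\rho^2+\|a\|^2)$. By (2), $\mathbb E[\|a\|^2r^2]\le2\sigma^2+2e^T\Sigma e$. Using (3), we obtain

$$
\mathbb E\|g(x)\|^2\le V(s,\rho)\left(3+2e^T\Sigma e/\rho^2\right).
$$

Let $e_t=x_t-x_\star$. Given $x_t$, the average $\bar g_t$ has mean $\Sigma e_t$. By the choice of $B_t$, its variance is at most $\frac38\mu\varepsilon_t^2+\frac14e_t^T\Sigma e_t$. Since $\Sigma^2\preceq\Sigma$,

$$
\mathbb E[\|e_{t+1}\|^2\mid x_t]\le\|e_t\|^2-\tfrac34e_t^T\Sigma e_t+\tfrac38\mu\varepsilon_t^2\le(1-\tfrac34\mu)\|e_t\|^2+\tfrac38\mu\varepsilon_t^2 .
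$$

Induction gives $\mathbb E\|e_t\|^2\le\varepsilon_t^2$, which proves the accuracy claim.

Since $V\ge\rho^2$, we have $B_t\le9V(s(x_t),\rho_{\varepsilon_t})/(\mu\varepsilon_t^2)$. Apply Lemma III.1 with $\kappa=\max\{1,\|e_t\|/\varepsilon_t\}$. As $\mathbb E\kappa^2\le2$, this gives

$$
\mathbb EB_t\le18\mu\, N(s(x_\star),\varepsilon_t).
$$

At most $6/\mu$ of the numbers $\varepsilon_t$ lie in each interval $(2^i\varepsilon,2^{i+1}\varepsilon]$. Summing and using the monotonicity of $N$ completes the proof. ∎

For the lower bound, let $H(G,G')=1-\int\sqrt{dG\,dG'}$. We use three standard facts about this Hellinger distance (see [16]):

- The quantity $1-H$ is multiplicative over independent samples.
- Total variation satisfies $\mathrm{TV}^2\le1-(1-H)^2$.
- For the Gaussians $\mathcal N(\pm u,\Gamma)$, we have $H=1-e^{-t/2}$, where $t=u^T\Gamma^{-1}u$.

The next lemma converts a large cost into two nearly indistinguishable Gaussians. The cost is evaluated at a level $\rho>\sigma$, while the Gaussians carry only the true noise $\sigma$, which may be zero.

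**Lemma III.2.** *Let $\tau>0$ and $\rho^2=\sigma^2+\tau^2$. Let $s\ne0$ have support $\mathcal I$, with $s_k\ge\tau$ on $\mathcal I$, and fix a tuple $j$. There are $\Delta\in\mathbb R^{\mathcal I}$ and a positive definite $Q\succeq\Delta\Delta^T$, with $\|\Delta\|^2\le4$ and $\operatorname{tr}Q\le6$, that have the following property.*

*Take independent $\alpha\sim\mathcal N(\pm\Delta,Q)$ and $\xi\sim\mathcal N(0,\sigma^2)$, and put $Y=\langle s,\alpha\rangle\pm\tau+\xi$. If $G_S^\pm$ is the law of $(Y,\alpha_{S\cap\mathcal I})$, then*

$$
\mathbb E\big[\mathbf 1\{j\in S\}\,H(G_S^+,G_S^-)\big]\le5\tau^2/V_j(s,\rho).
$$

*Proof.* Write $V_j=V_j(s,\rho)$. Weights with $k\notin\mathcal I$ do not affect the cost and can be set to $\mathbf 1\{j,k\in S\}/\pi_{jk}$. We omit these indices from all vectors.

*Step 1: duality.* Let

$$
\Phi(c,Q)=\rho^2\mathbb Ec_0^2+\sum_{k,l}Q_{kl}s_ks_l\,\mathbb E[b_kb_l].
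$$

The cost of $c$ is the maximum of $\Phi(c,Q)$ over the compact convex set $\{Q\succeq0,\ \operatorname{tr}Q\le1\}$. The corrections form an affine set, and $\Phi$ is continuous, convex in $c$, and linear in $Q$. Sion's minimax theorem [15] therefore gives $\inf_c\max_Q\Phi=\max_Q\inf_c\Phi$.

Adding $I/K$ to a maximizer, we obtain $Q_0\succ0$ with $\operatorname{tr}Q_0\le2$ and $\Phi(c,Q_0)\ge V_j$ for every correction $c$.

*Step 2: the shift.* Let $\Gamma\succ0$ be the covariance of $(\langle s,\alpha'\rangle+\xi',\alpha')$, where $\alpha'\sim\mathcal N(0,Q_0)$ and $\xi'\sim\mathcal N(0,\rho^2)$ are independent. Index the first coordinate by $0$.

Associate with $c$ the vector $\gamma(S)=(-c_0,(s_kc_k)_k)$. Corrections correspond exactly to functions $\gamma$ that have mean $\bar s=(-1,s)$, are supported on $\{0\}\cup S$, and vanish when $j\notin S$. Moreover, $\Phi(c,Q_0)=\mathbb E[\gamma^T\Gamma\gamma]$.

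Let $J_S$ be the inverse of the principal submatrix of $\Gamma$ on $\{0\}\cup S$, padded with zeros. The matrix $J=\mathbb E[\mathbf 1\{j\in S\}J_S]$ is positive definite because all $\pi_{jk}>0$. Put $\lambda=J^{-1}\bar s$. Then $\gamma(S)=\mathbf 1\{j\in S\}J_S\lambda$ is a correction. Since $J_S\Gamma J_S=J_S$, Step 1 gives

$$
V':=\lambda^TJ\lambda=\langle\bar s,\lambda\rangle\ge V_j .
$$

Define $\bar\Delta=(\Delta_0,\Delta)=-\tau\lambda/V'$. Then $\Delta_0=\langle s,\Delta\rangle+\tau$, and

$$
\mathbb E\big[\mathbf 1\{j\in S\}\bar\Delta^TJ_S\bar\Delta\big]=\tau^2/V'\le\tau^2/V_j. \tag{6}
$$

*Step 3: the size of the shift.* For $k\in S\cap\mathcal I$, Cauchy–Schwarz gives $\bar\Delta^TJ_S\bar\Delta\ge\Delta_k^2/(Q_0)_{kk}$. Also, for each $k\in\mathcal I$, every correction costs at least

$$
\tau^2(\mathbb Ec_0^2+\mathbb Eb_k^2)\ge\tfrac12\tau^2\,\mathbb Ec_k^2\ge\tau^2/(2\pi_{jk}).
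$$

So (6) implies $\Delta_k^2\le2(Q_0)_{kk}$, and hence $\|\Delta\|^2\le4$. Set $Q=Q_0+\Delta\Delta^T$, which has trace at most $6$.

*Step 4: lowering the noise.* Fix $S$. Let $t_S(\nu)$ be the quantity $t$ in the Gaussian formula above for $(Y,\alpha_S)$, when $\alpha$ has covariance $Q$ and $\xi$ has variance $\nu^2$. Since $Q\succeq Q_0$, we have $t_S(\rho)\le\bar\Delta^TJ_S\bar\Delta$.

Let $\langle\psi,\alpha\rangle$ be the residual of $\langle s,\alpha\rangle$ after regression on $\alpha_S$ under the covariance $Q$, and put $w=\psi^TQ\psi$. Then

$$
t_S(\nu)=\Delta_S^TQ_{SS}^{-1}\Delta_S+\frac{(\tau+\langle\psi,\Delta\rangle)^2}{\nu^2+w},\qquad\langle\psi,\Delta\rangle^2\le w .
$$

If $\sigma^2+w\ge\tau^2/4$, then $H(G_S^+,G_S^-)\le t_S(\sigma)\le5t_S(\rho)$. Otherwise $|\langle\psi,\Delta\rangle|<\tau/2$ and $\rho^2+w<5\tau^2/4$, so $H(G_S^+,G_S^-)\le1\le5t_S(\rho)$. Averaging over $S$ and applying (6) proves the lemma. ∎

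We now place many of these testing problems inside one linear system.

**Lemma III.3.** *Let $n\mu\le1/144$, let $s,\tau,\rho$ be as in Lemma III.2, and let $x$ have profile $s$. Let $f_1,\dots,f_d$ be orthonormal vectors orthogonal to $x$. Suppose that each $f_i$ is supported in one tuple $j(i)$ with $V_{j(i)}(s,\rho)\ge V_0$.*

*Then there are systems in $\mathcal P(\mu,\sigma)$ with solutions $x_\zeta=x+\tau\sum_i\zeta_if_i$, for $\zeta\in\{\pm1\}^d$, that have the following property. Any algorithm reading at most $m=dV_0/(160\tau^2)$ rows in expectation on each of them has mean squared error at least $d\tau^2/8$ on one of them.*

*Proof.* For $k\in\mathcal I$, let $v_k\in\mathbb R^n$ be the unit vector along $x^{(k)}$. These vectors are orthogonal to every $f_i$. Generate a row as follows.

- With probability $1/2$, choose $a$ uniformly from a fixed orthonormal basis of $\{f_1,\dots,f_d\}^\perp$, and set $y=\langle a,x\rangle$.
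- Otherwise choose a type $i\le d$ uniformly. Draw $(\alpha,Y)$ from Lemma III.2 with $j=j(i)$ and sign $\zeta_i$. For an independent uniform sign $\chi$, set $a=\frac\chi6(f_i+\sum_k\alpha_kv_k)$ and $y=\frac\chi6Y$.

We first check (2). The residual $y-\langle a,x_\zeta\rangle$ is $0$ or $\chi\xi/6$. Hence $x_\zeta$ is a least squares solution and the noise condition holds. Given $i$ and $\chi$, the vector $a$ is Gaussian with $\mathbb E\|a\|^2\le(1+4+6)/36<1/3$. So the first condition holds for every component of the mixture, and thus for the mixture.

For $u\in\mathbb R^n$, put $z_k=\langle u,v_k\rangle$. On rows of type $i$,

$$
36\,\mathbb E\langle a,u\rangle^2=(\langle u,f_i\rangle+\zeta_i\langle\Delta,z\rangle)^2+z^TQz\ge\tfrac12\langle u,f_i\rangle^2,
$$

because $Q\succeq\Delta\Delta^T$. Adding the contribution of the basis rows gives $\Sigma\succeq I/(144n)\succeq\mu I$.

Now reveal the type of each row, which can only help the algorithm. Flipping $\zeta_i$ affects only rows of type $i$, where it replaces the law of $(\alpha,Y)$ by that of $-(\alpha,Y)$. If $j(i)\notin S$, the observation is a function of $\chi\cdot(\alpha,Y)$, so its law does not change. If $j(i)\in S$, the observation is equivalent to $\chi$ together with an independent sample from $G_S^\pm$.

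By Lemma III.2, the two laws of one observed row therefore satisfy $H\le5\tau^2/(2dV_0)$. For $\lfloor8m\rfloor$ rows this gives $\mathrm{TV}^2\le16mH\le1/4$. Under uniform $\zeta$, any guess of $\zeta_i$ from that many rows is thus wrong with probability at least $1/4$.

By Markov's inequality, the algorithm reads more than $8m$ rows with probability at most $1/8$. So the sign of $\langle\hat x,f_i\rangle$ is wrong with probability at least $1/8$. Each wrong sign contributes at least $\tau^2$ to the squared error. ∎

*Proof of Theorem III.1(b) and (c).* Set $\tau^2=5000\mu\varepsilon^2$. For (b), choose $s'$ and $j$ with $\|s'-s\|\le\varepsilon$ and

$$
V_0:=V_j(s',\rho_\varepsilon)\ge\tfrac12\mu^2\varepsilon^2N(s,\varepsilon).
$$

Let $n=\lfloor1/(144\mu)\rfloor\ge2K$. Give tuple $j$ length $n-K+1$ and every other tuple length one. For (c), keep the prescribed lengths and take $s'=s$ and $V_0=\min_jV_j(s,\rho_\varepsilon)$.

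Rescale the tuples of $x_0$ to obtain $x$ with profile $(\max\{s'_k,\tau\})_k$, choosing any direction for a zero tuple. In each tuple, take an orthonormal basis of the complement of $x^{(k)}$. This gives $d=n-K\ge1/(576\mu)$ vectors $f_i$. Each $V_j$ is monotone in the profile and the level, so Lemma III.3 applies with $V_0$.

Since $\sqrt n\,\tau<6\varepsilon$, every $x_\zeta$ lies within $\varepsilon+\sqrt K\tau+\sqrt d\,\tau\le13\varepsilon$ of $x_0$. Also $d\tau^2/8>\varepsilon^2$. Accuracy $\varepsilon$ therefore requires more than $dV_0/(160\tau^2)\ge V_0/(C\mu^2\varepsilon^2)$ rows. ∎

### B. Relation to mSGD

Consider the $\ell$-tuple model and put $q=(1-p)/p$. Let $s_{(1)}\ge\dots\ge s_{(K)}$ be the sorted profile of the current iterate $x$, with $s_{(K+1)}=0$. Let $T$ index its $h$ largest tuples, and write $T_j=T\cup\{j\}$ and $u_k=\langle a^{(k)},x^{(k)}\rangle$. Define

$$
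g^{(j)}(x)=\frac{\mathbf 1\{T_j\subseteq S\}}{p^{|T_j|}}\,a^{(j)}\Big(\sum_{k\in T_j}u_k+\frac1p\sum_{k\in S\setminus T_j}u_k-y\Big). \tag{7}
$$

This update discards a row if one of the $h$ largest tuples is missing, and debiases the remaining tuples. For $h=0$ it is the $\ell$-tuple mSGD update of [1]. For $h=K$ it is SGD on the complete rows.

Here $b_k=0$ on $T_j$. Off $T_j$, the variables $b_k=c_0(\mathbf 1\{k\in S\}/p-1)$ are orthogonal, with second moment $q\,\mathbb Ec_0^2$. The best $h$ therefore gives cost at most

$$
U(s,\rho)=\min_{0\le h\le K}\ p^{-\min\{h+1,K\}}\big(\rho^2+q\,s_{(h+1)}^2\big). \tag{8}
$$

The function $U$ has the three properties used in Lemma III.1. Hence Theorem III.1(a) holds for (7), with $U$ replacing $V$ in both the method and $N$. This version needs $O(n)$ memory, $O(n)$ operations per row, and one sort per step.

## IV. Application: Tuple-Missing Data

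We now evaluate the optimal cost in the model of [1].

**Theorem IV.1.** *In the $\ell$-tuple model with $K\ge2$, let $W=\min\{\rho^2/p+q^2R^2,\ \rho^2/p^K\}$.*

*(i) For every $s$ and $j$, we have $p^2U/(2L^2)\le V_j\le U$, where $L=1+\log(U/\rho^2)$.*

*(ii) If $\|s\|\le R$, then $U\le6W$.*

*(iii) There is a profile with $\|s\|\le R$ such that $V_j\ge W/C$ for every $j$.*

*Proof.* Take $\omega_k\ge0$ with $\sum_k\omega_k\le1$, and let $D(S)=\rho^2+\sum_{k\notin S}\omega_ks_k^2$. The maximum in (4) is at least $\sum_k\omega_ks_k^2\,\mathbb Eb_k^2$, and $b_k=-c_0$ when $k\notin S$. Every correction thus costs at least $\mathbb E[c_0^2D]$. By Cauchy–Schwarz, for any event $\mathcal A$ of positive probability,

$$
\text{cost}\ \ge\ \frac{(\mathbb E[c_0\mathbf 1_{\mathcal A}])^2}{\mathbb E[\mathbf 1_{\mathcal A}/D]}. \tag{9}
$$

(i) The upper bound is (8). For the lower bound, sort $s$, let $M=\min\{K,\lfloor L/(1-p)\rfloor\}$, and take $\omega$ uniform on the first $M$ tuples.

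We have $p^M\le\rho^2/U$. This follows from (8) if $M=K$, and from $M(1-p)\ge L-1$ otherwise. Equation (8) also gives $p^{k-1}\le(\rho^2+qs_k^2)/(pU)$. Conditioning on the first missing tuple,

$$
\mathbb E\frac1D\le\sum_{k=1}^M\frac{(1-p)p^{k-1}}{\rho^2+s_k^2/M}+\frac{p^M}{\rho^2}\le\frac{M(1-p)\max\{1,qM\}}{pU}+\frac1U\le\frac{2L^2}{p^2U}.
$$

Now apply (9) to the sure event.

(ii) The choice $h=K$ gives $U\le\rho^2/p^K$. For $h=\min\{K,\lfloor1/q\rfloor\}$, we have $p^{-h}=(1+q)^h\le3$ and $s_{(h+1)}^2\le R^2\min\{1,q\}$. Since $\min\{1,q\}/p\le2q$, this gives $U\le3\rho^2/p+6q^2R^2$.

(iii) Let $\omega_1=\omega_2=\frac13$, let $\omega_k=\frac13(1-p^{1/4})p^{(k-3)/4}$ for $k\ge3$, and set $s_k^2=R^2\omega_k$. Fix $j$ and list the other tuples as $k_0<k_1<\cdots$. Then $\omega_{k_0}=\frac13$, and $\omega_{k_i}\ge\frac{1-p}{12}p^{(i-1)/4}$ for $i\ge1$.

Let $\mathcal A=\{j,k_0\in S\}$. Conditioning on the first missing tuple,

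$$
\mathbb E\frac{\mathbf 1_{\mathcal A}}D\le p^2\sum_{i=1}^{K-2}\frac{(1-p)p^{i-1}}{R^2\omega_{k_i}^2}+\frac{p^K}{\rho^2}\le\frac{288}{q^2R^2}+\frac{p^K}{\rho^2}.
$$

If $\mathbb E[c_0\mathbf 1_{\mathcal A}]\ge\frac12$, then (9) bounds the cost below by $\min\{q^2R^2,\rho^2/p^K\}/C$.

Otherwise $\mathbb E[b_{k_0}\mathbf 1_{\mathcal A}]>\frac12$, because $c_{k_0}$ is supported on $\mathcal A$. Then $\mathbb Eb_{k_0}^2\ge1/(4p^2)$, and the cost is at least $R^2/(12p^2)\ge q^2R^2/12$.

In both cases the cost is also at least $\rho^2\mathbb Ec_0^2\ge\rho^2/p$. Together these bounds give $W/C$. ∎

The lower bounds in the next two corollaries assume that $K\ge2$, $\ell\ge2$, and $1/288\le n\mu\le1/144$. Such an $\ell$ exists whenever $\mu\le1/(288K)$. The upper bounds hold for all $\ell$ and $\mu$.

**Corollary IV.1.** *Let $\varepsilon\le R/26$. Any algorithm with accuracy $\varepsilon$ on all systems in $\mathcal P(\mu,\sigma)$ with $\|x_\star\|\le R$ needs at least $1/C$ times the number of rows in (1). The update (7) needs at most $C$ times that number, after the two terms not involving $\varepsilon$ are multiplied by $\log(R/\varepsilon)$.*

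*Proof.* Expression (1) equals $W/(\mu^2\varepsilon^2)$ at $\rho=\rho_\varepsilon$. For the lower bound, apply Theorem III.1(c) to the profile from Theorem IV.1(iii) with radius $R/2$. For the upper bound, start at $x_0=0$, apply Theorem IV.1(ii) with radius $2R$, and sum over $i$ in Theorem III.1(a). ∎

Noise therefore dominates the worst-case effect of the gaps once $\sigma$ exceeds $(1-p)R/\sqrt p$, up to constants. The tuple length enters only through the probability $p^K$ of a complete row.

The correction of [1] costs $(\rho^2+qR^2)/p$ at a profile of norm $R$ concentrated on one tuple. This matches the first branch of $W$ when $p\le1/2$. As $p\to1$, its missing-data term is too large by a factor of order $1/(1-p)$.

Individual solutions can be much easier than (1) suggests.

**Corollary IV.2.** *Let $\sigma=0$.*

*(a) If $\|x_\star\|\le R$ and $x_\star$ has at most $h$ nonzero tuples, in unknown positions, then (7) reaches accuracy $\varepsilon$ with at most $Cp^{-h-1}(\mu^{-1}+q\mu^{-2})\log(2R/\varepsilon)$ rows in expectation.*

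*(b) Suppose that the sorted profile of $x_\star$ is $s_{(k)}=\theta^k$, where $0<\theta<1$, and let $\theta^K\le\varepsilon<\theta$. Put $\beta=\min\{2,\log p/\log\theta\}$. Then (7), started at zero with $R=(1-\theta^2)^{-1/2}$, needs $O(\mu^{-2}\varepsilon^{-\beta})$ rows. Any algorithm with accuracy $\varepsilon$ for all solutions within $13\varepsilon$ of $x_\star$ needs $\Omega(\mu^{-1}\varepsilon^{-\beta}/\log^2(1/(\mu\varepsilon)))$ rows. The implied constants depend only on $p$ and $\theta$.*

*Proof.* If $\|s'-s\|\le\varepsilon$, then $s'_{(k)}\le s_{(k)}+\varepsilon$. Part (a) now follows from (8) and Theorem III.1(a).

For (b), take $h=0$ if $\beta=2$, and otherwise take the least $h\ge0$ with $\theta^h\le\varepsilon$. This gives $U(s',\rho_\varepsilon)=O(\varepsilon^{2-\beta})$. The same estimate holds at each scale $2^i\varepsilon\le R$, and the sum in Theorem III.1(a) is geometric.

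Conversely, $p\le\theta^\beta$ and $\rho^2+\theta^{2h}\ge\rho^{2-\beta}\theta^{\beta h}$. Since $\rho_\varepsilon\le\varepsilon$, each term of (8) with $h<K$ is $\Omega(\rho_\varepsilon^2\varepsilon^{-\beta})$. So is the term $h=K$, because $\theta^K\le\varepsilon$. Finally $L=O(\log(1/(\mu\varepsilon)))$, and Theorems IV.1(i) and III.1(c) give the lower bound. ∎

In (b), the squared error after $m$ rows decays like $m^{-2/\beta}$. This is faster than $1/m$ exactly when $\theta<\sqrt p$. Neither upper bound contains $p^{-K}$, so these rates do not rely on seeing a complete row.

Sensor outages are often correlated across tuples. The quadratic dependence on the missing rate survives any such correlation.

**Theorem IV.2.** *For any missingness law under which each tuple is missing with probability at most $\eta\le1/4$,*

$$
V(s,\rho)\le2\rho^2+64\eta^2\|s\|^2 .
$$

*Proof.* Fix $j$. By Markov's inequality, the event $\mathcal A=\{j\in S,\ \sum_{k\notin S}s_k^2\le4\eta\|s\|^2\}$ has probability at least $1/2$. Define a correction by

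$$
c_0=\frac{\mathbf 1_{\mathcal A}}{\mathbb P(\mathcal A)},\qquad c_k=c_0\mathbf 1\{k\in S\}+\mathbb E[c_0\mathbf 1\{k\notin S\}]\,\frac{\mathbf 1\{j,k\in S\}}{\pi_{jk}} .
$$

Since $c_0\le2$ and $\pi_{jk}\ge1/2$, the last term is at most $4\eta$. For $\|\alpha\|\le1$, it follows that

$$
\Big|\sum_kb_ks_k\alpha_k\Big|\le4\sqrt\eta\,\|s\|\,\|\alpha_{S^c}\|+4\eta\|s\| .
$$

As $\mathbb E\|\alpha_{S^c}\|^2\le\eta$, the right side has root mean square at most $8\eta\|s\|$. Also $\mathbb Ec_0^2\le2$. ∎

Compare this with Theorem IV.1(iii). Whenever the first branch of $W$ is the smaller one, independent tuples are, up to a constant, the hardest law with missing rate $\eta\le1/4$.

## V. Conclusions

For every missingness law, the cheapest unbiased correction determines how many rows are needed to solve a block-missing linear system. No method based on imputation, matrix completion, or likelihood can improve on it by more than a constant in the local worst case. For independent tuples, an explicit rule is nearly optimal: discard rows that miss one of the largest tuples of the current iterate, and debias the others.

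The lower bounds are worst-case over row distributions with given $\mu$ and $\sigma$, so matrices with further structure can be easier. As in [1], the missingness law is known and independent of the data. Whether the same bounds can be attained without knowing the law remains open.

## References

[1] C. Huynh, A. Ma, and M. Strand, "Block-missing data in linear systems: An unbiased stochastic gradient descent approach," arXiv:2310.10147, 2023.

[2] A. Ma and D. Needell, "Stochastic gradient descent for linear systems with missing data," *Numer. Math. Theory Methods Appl.*, vol. 12, 2019.

[3] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Ann. Statist.*, vol. 40, 2012.

[4] A. Sportisse, C. Boyer, A. Dieuleveut, and J. Josse, "Debiasing averaged stochastic gradient descent to handle missing values," *NeurIPS*, 2020.

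[5] F. Genans and E. Scornet, "Increasing missingness to reduce bias: Richardson-SGD with missing data," arXiv:2605.19641, 2026.

[6] B. M. Risebrow and T. B. Berrett, "Semi-supervised linear regression with missing covariates," arXiv:2602.13729, 2026.

[7] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

[8] T. B. Berrett, "Efficient estimation with incomplete data via generalised ANOVA decompositions," arXiv preprint, 2024.

[9] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, III," *Ann. Statist.*, vol. 19, 1991.

[10] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.*, vol. 37, 2009.

[11] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," *COLT*, 2017.

[12] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n)," *NeurIPS*, 2013.

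[13] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

[14] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, 2012.

[15] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
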